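\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{\mathcal F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\Sig}{\mathbf\Sigma}
\allowdisplaybreaks

\begin{document}
\begin{center}
\Large\textbf{The de la Garza Phenomenon in Repeated Testing\\
with Correlated Random Effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With uncorrelated observations, optimal designs for a regression on an interval need only few support points. This de la Garza phenomenon is lost in repeated testing when the random effects are not spanned by the regression functions. We show that it is recovered when points are replaced by bursts of consecutive time points. The random effects may be any sum of an autoregressive process, independent occasion effects and random coefficients. For every analytic growth curve on equally spaced time points and every monotone criterion, the number of bursts of an optimal approximate design is bounded by a constant. This constant does not depend on the number of time points, the number of items, the variance components or the correlation. For polynomials with $p$ parameters the sharp bound is $p$ under compound symmetry and, for $c$-optimality, under all these covariance structures. Counterexamples show that no general bound exists for unequally spaced time points or for arbitrary stationary correlation.

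\medskip\noindent
Keywords: complete class; de la Garza phenomenon; growth curve; mixed effects model; obstacle problem

\noindent
MSC classification: Primary 62K05; Secondary 62J05, 62J02, 62P15
\end{abstract}

\section{Introduction}

In a study on learning or retest effects, a fixed number of items per subject has to be distributed over many possible occasions. For uncorrelated observations the form of the solution is classical. De la Garza (1954) showed that $p$ time points suffice for a polynomial with $p$ parameters, whatever the criterion. Yang (2010) and Dette and Melas (2011) extended this to large classes of nonlinear models. Small supports persist with random regression coefficients (Entholzner et al., 2005) and with random block effects (Wang, Yang and Zheng, 2019).

Individual abilities, however, also fluctuate from one occasion to the next. Freise, Holling and Schwabe (2022) modeled this by compound symmetric or autoregressive random effects. They proved an equivalence theorem and found, in small models and numerically, that optimal designs spread over more and more time points as the variance ratio grows. They remarked that the usual arguments from the shape of the regression functions break down, and they asked for general results.

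Related work does not describe the support either. For information matrices of this type there are equivalence theorems, convex reformulations and algorithms (P\'azman, Hainy and M\"uller, 2022; Sagnol and Pauwels, 2019; Watson, Girling and Hemming, 2023). The theory for correlated errors without replication is mainly asymptotic (Sacks and Ylvisaker, 1966; Dette, Pepelyshev and Zhigljavsky, 2016).

Our aim is to show that the regression functions still control the support. The support points may be many, but they form boundedly many groups of consecutive occasions. Borrowing a term from longitudinal psychology (Sliwinski, 2008), we call these groups \emph{bursts}. To our knowledge this is the first result of de la Garza type for serially correlated random effects.

Sections~\ref{sec:model} and~\ref{sec:mean} specify the model. In Section~\ref{sec:opt} we first treat two cases with sharp bounds and then state the main result, Theorem~\ref{thm:main}. Section~\ref{sec:counter} shows the limits of the phenomenon, and Section~\ref{sec:disc} contains a short discussion. The longer proofs are collected in the Appendix.

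\section{General Model Specifications}\label{sec:model}

We scale the study period to $[0,1]$. The possible time points are $0\le t_1<\dots<t_J\le1$. Every subject receives $I_j$ items at time $t_j$, and the score of subject $n$ on item $i$ is
\[
Y_{nji}=\mu(t_j,\bm\beta)+\gamma_{nj}+\varepsilon_{nji},\qquad \bm\beta\in\mathbb R^p .
\]
The errors are independent normal, and their variance is taken as the unit. The vectors $(\gamma_{n1},\dots,\gamma_{nJ})$ are centered normal and independent of each other and of the errors. Their covariance matrix $\Sig$ has the entries
\begin{equation}\label{eq:cov}
\sigma_{jj'}=\tau_0\,\delta_{jj'}+\tau_1\,e^{-\kappa|t_j-t_{j'}|}+z(t_j)\T\mathbf\Omega\, z(t_{j'}) .
\end{equation}
Here $\tau_0,\tau_1\ge0$, $\tau_0+\tau_1>0$, $\kappa>0$, the matrix $\mathbf\Omega$ is nonnegative definite, and $z$ is a given vector of functions. The three terms describe occasion effects, serial correlation and random coefficients (cf.\ Diggle, 1988). Compound symmetry is the case $\tau_1=0$, $z=1$. The AR(1) structure is the case $\tau_0=0$, $\mathbf\Omega=0$.

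A design $\xi=(I_1,\dots,I_J)$ is always an approximate design: the $I_j$ are nonnegative reals with a given sum $I>0$. Let $\bW=\diag(I_j)$, let $a(t)=\partial\mu(t,\bm\beta)/\partial\bm\beta$ at a nominal value of $\bm\beta$, and let $\bA$ have the rows $a(t_j)\T$. We assume that $\bA$ has rank $p$. The information matrix per subject (Freise et al., 2022) can be written as
\[
\bM(\xi)=\bA\T\bW(\bI+\Sig\bW)^{-1}\bA .
\]

\section{Mean Response Curves}\label{sec:mean}

Let $\F$ be the linear space spanned by the constant function and the components of $a$ and $z$. We assume that these functions are real analytic in a neighborhood of $[0,1]$. In the following three examples the components of $z$ are supposed to lie in the span of those of $a$.
\begin{itemize}
\item In the \emph{polynomial model}, $\F$ consists of the polynomials of degree less than $p$.
\item In the \emph{exponential model} $\mu=\beta_1-(\beta_1-\beta_0)e^{-\beta_2t}$, the space $\F$ is spanned by $1$, $e^{-\beta_2t}$ and $te^{-\beta_2t}$.
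\item In the \emph{logistic model} $\mu=\beta_0+(\beta_1-\beta_0)\pi(x)$, with $x=\beta_2t+\beta_3$ and $\pi(x)=1/(1+e^{-x})$, it is spanned by $1$, $\pi$, $\pi'$ and $x\pi'$.
\end{itemize}

\section{Optimal Designs}\label{sec:opt}

The support of $\xi$ is the set $\{j:I_j>0\}$. A \emph{burst} is a maximal set of consecutive indices in the support. The indices between two successive bursts form a \emph{gap}.

We call $\xi$ \emph{undominated} if $\bM(\xi')-\bM(\xi)$ is not positive definite for any design $\xi'$. A criterion is called monotone if it improves whenever a positive definite matrix is added to $\bM$. Designs that are optimal for a monotone criterion, such as the $D$-, $A$-, $E$-, $D_s$- or $c$-criterion, are undominated. So are all admissible designs.

The next lemma restates the equivalence theorem of Freise et al.\ (2022) in a form that covers all these criteria. We write $|\cdot|$ for the Euclidean norm.

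\begin{lemma}\label{lem:eq}
Let $\Sig$ be any positive definite matrix and let $\xi$ be undominated. There is a matrix $\bB$ with at most $p$ columns such that the rows $s_j\T$ of $\bS=(\bI+\Sig\bW)^{-1}\bA\bB$ satisfy
\begin{equation}\label{eq:kkt}
|s_j|\le1\ \text{ for all } j,\qquad |s_j|=1\ \text{ if } I_j>0 .
\end{equation}
If $\xi$ is $c$-optimal, $\bB$ can be chosen with one column. The $D$-optimal design is unique, and it is characterized by \eqref{eq:kkt} with $\bB\bB\T$ proportional to $\bM(\xi)^{-1}$.
\end{lemma}

\begin{proof}
For every $\bB$,
\begin{equation}\label{eq:min}
\tr\bB\T\bM(\xi)\bB=\min_{\bX}\Big\{\tr\bX\T\Sig^{-1}\bX+\sum_jI_j\,|(\bA\bB-\bX)_j|^2\Big\},
\end{equation}
where the subscript $j$ selects a row. The unique minimizer is $\bX=\Sig\bW\bS$, and $\bA\bB-\bX=\bS$. Hence $\bM$ is concave in the Loewner order (cf.\ Schmelter, 2007), and the derivative of \eqref{eq:min} with respect to $I_j$ is $|s_j|^2$.

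The symmetric matrices lying below some $\bM(\xi')$ form a convex set. It is disjoint from the open convex set of matrices strictly above $\bM(\xi)$. Separation yields $\bB\ne0$ such that $\xi$ maximizes \eqref{eq:min}. Then $|s_j|$ attains its maximum at every support point, and rescaling $\bB$ gives \eqref{eq:kkt}.

A $c$-optimal design maximizes $\min\{\theta\T\bM\theta:c\T\theta=1\}$. Let $\theta$ minimize $\max_{\xi'}\theta\T\bM(\xi')\theta$ subject to $c\T\theta=1$. By the minimax theorem every $c$-optimal design maximizes $\theta\T\bM\theta$, so we can take $\bB$ proportional to $\theta$.

The characterization of $D$-optimality is the first order condition for the concave function $\log\det\bM$. Two $D$-optimal designs have the same information matrix. By \eqref{eq:kkt}, the minimizer $\bX$ of the first design then also attains the minimum in \eqref{eq:min} for the second, and $|s_j|=1$ on both supports. Thus $\bS$ and $\bW\bS=\Sig^{-1}\bX$ agree, and so do the designs.
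\end{proof}

Now assume \eqref{eq:cov}. In the identity $\bS+\Sig\bW\bS=\bA\bB$, move the random coefficient term to the right hand side. This gives a vector $f$ of functions in $\F$ with
\begin{equation}\label{eq:res}
r_j:=(1+\tau_0I_j)\,s_j=f(t_j)-\tau_1\sum_{i=1}^JI_i\,s_i\,e^{-\kappa|t_j-t_i|} .
\end{equation}
We have $|r_j|\ge1$ on the support and $|r_j|\le1$ elsewhere.

\subsection{The Case $\tau_1=0$}

This case includes compound symmetry. The time points may be arbitrary.

\begin{theorem}\label{thm:cs}
Let $\tau_1=0$. Every undominated design has the form
\[
I_j=\tau_0^{-1}\max\{|f(t_j)|-1,\,0\}
\]
for a vector $f$ of functions in $\F$. It has at most $p$ bursts in the polynomial model, at most $3$ in the exponential model, and at most $5$ in the logistic model.
\end{theorem}

\begin{proof}
The formula follows from \eqref{eq:kkt} and \eqref{eq:res}. Between two bursts, $|f|^2-1$ has at least two zeros, counted with multiplicity. A nonzero exponential polynomial with real exponents and $n$ coefficients has at most $n-1$ real zeros (Karlin and Studden, 1966). For $|f|^2-1$ we have $n=2p-1$ in the polynomial model and $n=6$ in the exponential model. In the logistic model, $\F/\pi'$ is spanned by $e^x$, $e^{-x}$, $1$ and $x$, so $n=9$ for $(|f|^2-1)/\pi'^2$.
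\end{proof}

The formula is a soft thresholding rule, in line with the group lasso interpretation of Sagnol and Pauwels (2019). For $\mathbf\Omega=0$ and the $D$-criterion we have $f=\Lambda\bM^{-1/2}a$ with a scalar $\Lambda$. As $I\to\infty$, the matrices $\bM$ and $\bM^{-1}$ stay bounded, so $\Lambda\to\infty$. In all three models the design then uses every time point. Thus the number of support points has no bound independent of $J$.

\subsection{The Case of a Single Parameter of Interest}

We now admit serial correlation and consider one linear combination $c\T\bm\beta$, for example the total gain in ability. The time points may still be arbitrary.

\begin{theorem}\label{thm:c}
Let $\tau_1>0$. In the polynomial model every $c$-optimal design has at most $p$ bursts. In general it has at most $\nu+4$ bursts if $\kappa^2f'-f'''$ changes sign at most $\nu$ times on $[0,1]$ for every $f\in\F$.
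\end{theorem}

\begin{proof}
By Lemma~\ref{lem:eq}, $f$ and the $s_j$ may be taken scalar. Put
\[
r(t)=f(t)-\tau_1\sum_iI_is_ie^{-\kappa|t-t_i|},\qquad g=f-f''/\kappa^2 .
\]
Away from the support, $r-r''/\kappa^2=g$. At a support point we have $|r|\ge1$, and the derivative of $|r|$ has a positive jump.

Suppose there are $m\ge2$ bursts, and pick time points $x_1<\dots<x_{m-1}$, one from each gap. Then $|r(x_k)|\le1$. For $1<k<m$, the maximum of $|r|$ on $[x_{k-1},x_k]$ cannot be attained at a support point. It therefore exceeds $1$ and is attained at an interior point $y_k$ where $r$ is smooth. At $y_k$ the functions $r$ and $g$ have the same sign and absolute values greater than $1$.

Consecutive points $y_k$, $y_{k+1}$ lie in different components of $\{|g|>1\}$. This is clear if the signs differ. Suppose both are positive. The minimum of $r$ on $[y_k,y_{k+1}]$ is at most $1$. If it equals $1$, it is attained at $x_k$. If it is smaller, it is not attained at a support point, because $r$ has a concave kink at support points with $r\le-1$. In both cases there is a smooth interior minimizer, and there $g\le r\le1$. The case of two negative signs is symmetric.

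On $[0,1]$ the set $\{|g|>1\}$ has at most $\nu+2$ components. Hence $m-2\le\nu+2$.

For polynomials we argue on the whole real line. If $f$ is constant, then $|f|>1$. Otherwise $|r|$ would have a smooth global maximum above $1$, at which $|f|=|g|>1$. Whether or not $f$ is constant, $r$ and $g$ therefore have the same sign and absolute values greater than $1$ for large $|t|$. This provides two further points $y_1<x_1$ and $y_m>x_{m-1}$. Since $\{g^2>1\}$ has at most $p$ components in $\mathbb R$, we get $m\le p$.
\end{proof}

For $\tau_0=0$ the function $f-r$ resembles the taut string of Davies and Kovac (2001), and the design is supported where the string touches its tube. In the exponential model $\nu=1$.

The bound $p$ in Theorems~\ref{thm:cs} and~\ref{thm:c} is attained. Take as time points the $p$ extremal points and the $p-1$ zeros of the Chebyshev polynomial of degree $p-1$ on $[0,1]$, and let $c\T\bm\beta$ be the leading coefficient. As $\Sig\to0$, the vector $\theta$ in the proof of Lemma~\ref{lem:eq} tends to the coefficient vector of the monic Chebyshev polynomial. So eventually $|s_j|<1$ at the zeros. The other $p$ points are needed for estimability.

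\subsection{The General Case}

For criteria such as $D$-optimality the residuals $r_j$ are vectors. A gap can then open because $r$ rotates, and counting signs no longer works. Nevertheless the following holds.

\begin{theorem}\label{thm:main}
For every space $\F$ as in Section~\ref{sec:mean} there is a constant $C(\F)$ with the following property. Let $t_j=(j-1)/(J-1)$ and let $\Sig$ be of the form \eqref{eq:cov}. Then every undominated design has at most $C(\F)$ bursts, for all values of $J$, $I$, $\tau_0$, $\tau_1$, $\kappa$ and $\mathbf\Omega$.
\end{theorem}

The proof, given in the Appendix, treats \eqref{eq:kkt} and \eqref{eq:res} as a vector valued obstacle problem for a difference equation. The study period is cut into boundedly many pieces. On long pieces, maximum principles keep gaps and bursts from alternating. On short pieces, the higher differences of $|r|^2$ obey a linear recursion to which Rolle's theorem applies. A finiteness result of a related kind, for geodesics around an analytic obstacle, is due to Albrecht and Berg (1991). Here the bound also has to be uniform in the mesh and in unbounded parameters.

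\begin{corollary}
In the setting of Theorem~\ref{thm:main}, for every design $\xi$ there is a design $\xi^*$ with at most $C(\F)$ bursts and $\bM(\xi^*)\ge\bM(\xi)$.
\end{corollary}

Indeed, a design that maximizes $\tr\bM$ subject to $\bM\ge\bM(\xi)$ is undominated. In the polynomial model the constant depends on $p$ alone.

\section{Counterexamples}\label{sec:counter}

The next result shows that Theorem~\ref{thm:c} does not extend to the $D$-criterion. It also shows that neither the equal spacing nor the restriction on $\Sig$ can be dropped from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:counter}
\begin{itemize}
\item[(a)] For the straight line with AR(1) random effects and five equally spaced time points, the $D$-optimal design can have three bursts.
\item[(b)] For the straight line with $\sigma_{jj'}=e^{-|t_j-t_{j'}|}$ and unequally spaced time points, the $D$-optimal design can have arbitrarily many bursts.
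\item[(c)] For a constant mean with $\sigma_{jj'}=e^{-(t_j-t_{j'})^2}$ and equally spaced time points, the optimal design can have arbitrarily many bursts.
\end{itemize}
\end{theorem}

The design in (a) occurs for high correlation. It uses the first, the middle and the last occasion, and it skips the neighbors of the two points that are optimal without random effects.

\section{Discussion}\label{sec:disc}

Random effects outside the span of the regression functions can enlarge the support of an optimal design without limit. For the covariance structures \eqref{eq:cov} on equally spaced occasions, they cannot fragment it without limit. However finely the study period is divided, the optimal schedule switches between testing and pausing only a bounded number of times.

Some questions remain open. The constant in Theorem~\ref{thm:main} is not explicit, and we do not know its order of growth in $p$. For nonlinear curves it may depend on the nominal rate parameter, measured on the scale of the whole study period. The bounds in Theorem~\ref{thm:cs} have no such dependence. Finally, all results concern approximate designs. Rounding may interrupt a burst where the $I_j$ are smaller than one.

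\section*{Appendix: Proofs}

\subsection*{Two Auxiliary Lemmas}

The first lemma is a standard consequence of the Noetherian property; see Fran\c{c}oise and Yomdin (1997) for results of this type.

\begin{lemma}\label{lem:an}
Let $H(x,\theta)$ be real analytic near $[0,1]\times\Theta$, with $\Theta$ compact. Derivatives refer to $x$. The following hold with constants independent of $\theta\in\Theta$.
\begin{itemize}
\item[(i)] For every sufficiently large $n$, $|H^{(n)}|\le C_n\max_{k<n}|H^{(k)}|$ on $[0,1]$.
\item[(ii)] For every $k$ and every interval $T\subset[0,1]$, $\sup_T|H^{(k)}|\le C_k|T|^{-k}\sup_T|H|$.
\item[(iii)] Either $H(\cdot,\theta)\equiv0$, or it has at most $C$ zeros in $[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
The ring of analytic germs at a point is Noetherian. So, locally, $H^{(n)}=\sum_{k<n}c_kH^{(k)}$ with analytic $c_k$ for some $n$, and by differentiation for all larger $n$. A finite cover gives (i).

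Put $m_k=|T|^k\sup_T|H^{(k)}|$. By (i), $m_n\le C_n|T|\max_{k<n}m_k$. The interpolation inequality $\max_{k<n}m_k\le\epsilon m_n+C_{n,\epsilon}m_0$ gives (ii). If $H$ has $n$ zeros in $T$, Rolle's theorem gives $m_0\le\dots\le m_n$. This forces $H\equiv0$ when $C_n|T|<1$, and (iii) follows.
\end{proof}

We apply the lemma to polynomials of bounded degree in boundedly many functions of the form $F^{(k)}(\theta_1+\theta_2x)$ or $e^{\theta_3x}$. Here $F$ belongs to a basis of $\F$, $k$ is bounded, $\theta_1,\theta_2\ge0$, $\theta_1+\theta_2\le1$ and $|\theta_3|\le1$. The assertions are homogeneous in $H$, so the coefficients of the polynomial can be normalized and included in $\theta$. \emph{The constants are therefore independent of these coefficients.} Part (ii) extends to vectors componentwise.

The second lemma is a discrete version of the factorization argument of P\'olya (1922). We say that a real sequence \emph{switches} when exactly one of two consecutive terms is positive.

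\begin{lemma}\label{lem:rolle}
For all $n$ and $C$ there is $c>0$ with the following property. Let $h>0$ and let $y(j+1)=(\bI+hH_j)y(j)$ in $\mathbb R^n$ for at most $c/h$ consecutive steps. Suppose the entries of $H_j$ are bounded by $C$, equal to $1$ on the superdiagonal, and zero above it. Then the first component of $y$ switches at most $n-1$ times.
\end{lemma}

\begin{proof}
Let $\Phi_j$ be the fundamental matrix, started at $\bI$. For small $c$ we have $\|\Phi_j-\bI\|<1$, so its leading principal minors are positive. Hence $\Phi_j=E_jU_j$, where $E_j$ is lower triangular with unit diagonal and $U_j$ is upper triangular with positive diagonal. The matrix
\[
E_{j+1}^{-1}(\bI+hH_j)E_j=U_{j+1}U_j^{-1}
\]
is then upper bidiagonal, with positive diagonal and with superdiagonal entries $h$. So $x(j)=E_j^{-1}y(j)$ satisfies $x_k(j+1)=\alpha_{kj}x_k(j)+hx_{k+1}(j)$, where $\alpha_{kj}>0$ and $x_{n+1}=0$. At successive switches of $x_k$, the component $x_{k+1}$ has alternating strict signs. As $x_n$ does not switch and $x_1=y_1$, the claim follows.
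\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

For $\tau_1=0$ the result follows from Theorem~\ref{thm:cs} and Lemma~\ref{lem:an}(iii). So let $\tau_1>0$ and $J\ge4$. The letters $C$ and $c$ denote positive constants depending only on $\F$.

\paragraph{Step 1: The difference equation.}
Rescale time, and $\kappa$ with it, so that $t_j=j$. Put $\rho=e^{-\kappa}$. Write $i\sim j$ for neighbors in $\{1,\dots,J\}$, and define
\[
\Delta x_j=\sum_{i\sim j}(x_i-x_j),\qquad
\Gamma(x,y)_j=\sum_{i\sim j}(x_i-x_j)\cdot(y_i-y_j),\qquad
Lx_j=d_jx_j-\Delta x_j .
\]
Here $d_j=d:=(1-\rho)^2/\rho$ for $1<j<J$, and $d_1=d_J=(1-\rho)/\rho$. The inverse $K=L^{-1}$ has the positive entries $\rho^{1+|i-j|}/(1-\rho^2)$.

Put $w_j=\tau_1(1-\rho^2)I_j/\rho$ and define $\tau\ge0$ by $\tau w_j=\tau_0I_j$. Then \eqref{eq:res} reads
\[
r=(1+\tau w)s,\qquad \eta:=f-r=K(ws).
\]
With $G=Lf$ and $V_j=d_j+w_j/(1+\tau w_j)$ we obtain
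\begin{equation}\label{eq:diff}
\Delta r_j=V_jr_j-G_j,\qquad
\Delta|r|_j\ge V_j|r_j|-|G_j|=d_j|r_j|+w_j-|G_j| .
\end{equation}
The inequality, a discrete form of Kato's inequality, follows from convexity of the norm. On the real interval $[2,J-1]$ we regard $G(t)=(2+d)f(t)-f(t-1)-f(t+1)$ as an analytic function.

Let $u=|r|^2-1$ and $q=|f|^2-1$. Then $u\ge0$ on the support and $u\le0$ elsewhere. Hence every burst contains a \emph{peak}, meaning a local maximum of $u$ with $u_j\ge0$. Every gap contains a \emph{valley}, meaning a local minimum of $u$ with $w_j=0$. We have $Lu\ge0$ at a peak, and $\Delta u\ge0\ge Lu$ at a valley. An interval that contains no peak, or no valley, meets at most two bursts.

\paragraph{Step 2: Short intervals.}
Call an interval $T\subset[2,J-1]$ \emph{short} if
\[
|T|\le C\qquad\text{or}\qquad |T|^2\big(d+\sup\nolimits_T|G|\big)\le C .
\]
We show that a short interval meets boundedly many bursts. After subdividing and shrinking $T$, we may assume the following: $T=[j_0,j_1]$, $w_{j_0}=w_{j_1}=0$, the length $l=j_1-j_0$ exceeds a large constant, and $d+|G|\le l^{-2}$ on $T$. Put $h=1/l$. Since $\kappa^2\le2\cosh\kappa-2=d$, we have $\kappa l\le1$.

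By \eqref{eq:diff}, $\Delta|r|\ge-h^2$, so $|r|\le2$ on $T$. At an index where $w$ has a positive maximum on $T$, the norm $|r|$ is maximal too, and \eqref{eq:diff} gives $w\le h^2$. Thus $|\Delta r|\le4h^2$ and $|r_{j+1}-r_j|\le Ch$ on $T$.

For $j_0<j\le j_1$, let $P_j(t)=f(t)+v_j^+e^{\kappa t}+v_j^-e^{-\kappa t}$ agree with $r$ at $j-1$ and $j$. It solves $\Delta P_j=dP_j-G$, so it is bounded by $C$ at the integers of $T$. Lemma~\ref{lem:an}(ii) gives $\sup_T|P_j'|\le Ch\sup_T|P_j|$. Hence $P_j$ is bounded on all of $T$, and $|P_j^{(k)}|\le C_kh^k$ there. Moreover,
\[
P_{j+1}(t)=P_j(t)+w_js_j\,\frac{\sinh\kappa(t-j)}{\sinh\kappa}.
\]
For $Q_j=|P_j|^2-1$ this yields
\[
Q_{j+1}=Q_j+w_j\chi_j,\qquad
\chi_j(t)=\frac{\sinh\kappa(t-j)}{\sinh\kappa}\;s_j\cdot(P_j+P_{j+1})(t).
\]
If $w_j>0$, then $\chi_j(j)=0$, $\chi_j(j+1)\ge2-Ch\ge1$ and $|\chi_j^{(k)}|\le C_kh^{k-1}$ on $T$.

By Lemma~\ref{lem:an}(i), applied to $Q_j''$, there is $n\ge2$ depending only on $\F$ such that
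\begin{equation}\label{eq:top}
l^{n+1}|Q_j^{(n+1)}|\le C\max_{2\le k\le n}l^k|Q_j^{(k)}|\quad\text{on }T .
\end{equation}
For $j_0<j\le j_1-n$ and $1\le k\le n+1$ put $y_k(j)=l^k(\nabla^kQ_j)(j-1)$, where $\nabla$ is the forward difference in $t$. Each $y_k(j)$ is a value of $l^kQ_j^{(k)}$ on $[j-1,j+n]$. Let $m$ be the supremum of $\max_{2\le k\le n}l^k|Q_j^{(k)}|$ on that interval. By \eqref{eq:top}, $m\le\max_{2\le k\le n}|y_k(j)|+Chm$. Therefore $|y_{n+1}(j)|\le C\max_{2\le k\le n}|y_k(j)|$.

We may thus write $y_{n+1}(j)$ as a combination of $y_2(j),\dots,y_n(j)$ with bounded coefficients, which we now fix. The vector $y=(y_1,\dots,y_n)$ satisfies
\begin{equation}\label{eq:sys}
u_j=u_{j-1}+hy_1(j),\qquad y(j+1)=(\bI+hH_j)y(j)+\tilde w_jb_j .
\end{equation}
Here $H_j$ has ones on the superdiagonal, a bounded last row with first entry zero, and zeros elsewhere. Further, $\tilde w_j=lw_j\chi_j(j+1)$ is positive on the support and zero elsewhere, and $b_j$ is a bounded vector with first component $1$. It suffices to bound the number of bursts on a stretch of at most $cl$ steps.

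\emph{Suppose $\tau=0$.} The first row of \eqref{eq:sys} reads $l\,\Delta u_j=hy_2(j)+\tilde w_j$. On the support we have $\Delta u_j\le0$, so $0<\tilde w_j\le-hy_2(j)$. Hence $\tilde w_j=-\vartheta_jhy_2(j)$ with $\vartheta_j\in[0,1]$ for all $j$, and Lemma~\ref{lem:rolle} applies to $-(y_2,\dots,y_n)$. Since $y_2<0$ on the support and $y_2\ge0$ at valleys, the number of bursts is bounded.

\emph{Suppose $\tau>0$.} The support is now $\{u>0\}$, and $\tilde w_j=\omega_ju_j$ with $\omega_j\ge0$. With the $\omega_j$ fixed, \eqref{eq:sys} is a linear system. The $\omega_j$ may be large, and we remove them by two reductions of order.

Consider the convex cones $\mathcal C_\sigma=\{y\ne0:|y|\le\sigma y_1\}$. Choose a constant $\sigma_0\ge1$ such that all $b_j$ lie in $\mathcal C_{\sigma_0}$. For $\sigma\le3\sigma_0$, the matrices $(\bI+hH_j)^{\pm1}$ map $\mathcal C_\sigma$ into $\mathcal C_{\sigma+Ch}$. Let $(u^0,y^0)$ solve the linear system with the initial values $u^0=1$ and $y^0=(1,0,\dots,0)$. For small $c$, induction gives $u^0>0$ and $y^0\in\mathcal C_{2\sigma_0}$ on the stretch. Put $\nu_j=u_j/u_j^0$ and $\bar y(j)=y(j)-\nu_jy^0(j)$. Then
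\begin{equation}\label{eq:red}
h\bar y_1(j)=u_{j-1}^0(\nu_j-\nu_{j-1}),\qquad
(\bI+hH_j)\bar y(j)=\bar y(j+1)+\bar y_1(j+1)\,\frac{h\,y^0(j+1)}{u_j^0}.
\end{equation}

Solve the second equation backwards from the terminal value $(1,0,\dots,0)$, and call the solution $\bar y^0$. By the same induction, $\bar y^0(j)$ and $\bar b_j=(\bI+hH_j)\bar y^0(j)$ lie in $\mathcal C_{3\sigma_0}$. Put $\bar\nu_j=\bar y_1(j)/\bar y_1^0(j)$ and $x(j)=\bar y(j)-\bar\nu_j\bar y^0(j)$. Then $x_1=0$ and
\[
x(j+1)=(\bI+hH_j)x(j)-(\bar\nu_{j+1}-\bar\nu_j)\bar b_j .
\]
The first row gives $\bar\nu_{j+1}-\bar\nu_j=hx_2(j)/\bar b_{j,1}$. Since $\bar b_j/\bar b_{j,1}$ is bounded, Lemma~\ref{lem:rolle} applies to $(x_2,\dots,x_n)$. So $x_2$ switches at most $n-2$ times. A sequence switches at most once more than its sequence of differences. Hence $\bar\nu$, and with it $\bar y_1$, switches at most $n-1$ times. By \eqref{eq:red}, $\nu$, and with it $u$, switches at most $n$ times. This completes Step~2.

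\paragraph{Step 3: The partition.}
We fix a small absolute constant $\delta$, then a large integer $R$, and then a small $\epsilon$, as required in Steps~4 and~5. Put $\lambda=R/(1-\rho)$. Let now $n\ge3$ be an order for which Lemma~\ref{lem:an}(i) holds for $q$. Choose a finite set $\mathcal E$ of unit vectors such that every vector $v$ satisfies $e\cdot v\ge(1-\delta/8)|v|$ for some $e\in\mathcal E$. Consider the inequalities
\begin{align}
&|G|\le(1+\delta)d, \label{c1}\\
&\lambda^k|q^{(k)}|\le|q|\qquad(1\le k<n), \label{c2}\\
&|G^{(k)}|\le\epsilon^k|G|\min(1,|G|)^{k/2}\qquad(k=1,2), \label{c3}\\
&q>0,\qquad \tau|G|>8/\delta,\qquad e\cdot G\ge(1-\delta/8)|G|\quad(e\in\mathcal E). \nonumber
\end{align}
After taking powers, each of them is decided by the signs of boundedly many functions covered by Lemma~\ref{lem:an}(iii). So $[2,J-1]$ splits into at most $C$ points and open intervals, such that each inequality holds everywhere or nowhere on each interval. It remains to show that every such interval $T$ meets boundedly many bursts.

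\paragraph{Step 4: Intervals on which \eqref{c1} holds.}
If $|T|\le C\lambda$, then $T$ is short, because either $d\le2(1-\rho)^2$ or $\lambda\le2R$. By Lemma~\ref{lem:an}(ii), this covers the case where one of the inequalities \eqref{c2} fails. So assume that \eqref{c2} holds on $T$ and that $(J-1)/\lambda$ exceeds a large constant.

Lemma~\ref{lem:an}(i) then gives $\lambda^n|q^{(n)}|\le\max_{k<n}\lambda^k|q^{(k)}|$ on $[1,J]$. Fix an integer $j\in T$. By Gronwall's inequality,
\[
\max_{0\le k<n}\lambda^k|q^{(k)}(t)|\le\phi(t):=2|q_j|\cosh\frac{t-j}{\lambda}\qquad\text{on }[1,J].
\]
Here $q_j\ne0$. Otherwise $|f|\equiv1$, so that $\sum_iw_is_i\cdot\eta_i\le0$, although $K$ is positive definite and $ws\ne0$.

We have $|f|^2\le1+\phi$. Apply Lemma~\ref{lem:an}(ii) to $f$ on intervals of length $\lambda$, and note that $d\ge(1-\rho)^2$ and $d_1=d_J\ge1-\rho$. For large $R$ this gives, for all $i$ and $i'\sim i$,
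\begin{gather*}
|f_{i'}-f_i|\le\delta(1-\rho)\sqrt{1+\phi_i},\qquad
|\Delta f_i|\le\delta d_i\sqrt{1+\phi_i},\\
|\Delta q_i|\le\delta d_i\phi_i,\qquad |\Delta\phi_i|\le\delta d_i\phi_i,\qquad \phi_{i'}\le2\phi_i .
\end{gather*}
Let $X=\max_i(Kw)_i/\phi_i$. The explicit form of $K$ gives
\[
|\eta_i|\le X\phi_i,\qquad |\eta_{i'}-\eta_i|\le3(1-\rho)X\phi_i .
\]
The product rule $\Delta(x\cdot y)=x\cdot\Delta y+y\cdot\Delta x+\Gamma(x,y)$ yields two expressions for the same quantity at an index $i$:
\begin{align}
Lu+2w|r|&=2r\cdot G-d_i|r|^2-d_i-\Gamma(r,r)\ \le\ |G|^2/d_i, \label{id1}\\
Lu+2w|r|&=Lq+2\eta\cdot\Delta f+2\Gamma(f,\eta)-d_i|\eta|^2-\Gamma(\eta,\eta). \label{id2}
\end{align}
If $\phi_i>1$, then \eqref{id1} is at most $3d_i\phi_i$. If $\phi_i\le1$, then \eqref{id2} is at most $(3+20\delta X)d_i\phi_i$.

Let $u_+=\max(u,0)$. On the support, $Lu_+\le Lu$ and $|r|\ge1$. Elsewhere, $Lu_+\le0$ and $w=0$. Since $d_i\phi_i\le2L\phi_i$, we obtain
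\[
Lu_++2w\le(6+40\delta X)\,L\phi\qquad\text{at all indices}.
\]
Applying $K$ gives $2X\le6+40\delta X$. Thus $X\le6$ if $\delta\le1/40$.

At the index $j$, \eqref{c1} gives $|f_j|\le1+\delta+\delta\sqrt{1+2|q_j|}$. Hence $-1\le q_j\le10\delta$. Now \eqref{id2} shows, with an absolute constant $C_0$, that
\[
d\,\big(q_j-C_0\delta|q_j|-C_0q_j^2\big)\ \le\ Lu_j+2w_j|r_j|\ \le\ d\,\big(q_j+C_0\delta|q_j|\big).
\]
For small $\delta$ the middle term has the strict sign of $q_j$. So $T$ contains no valley if $q>0$ on $T$, and it contains no peak otherwise.

\paragraph{Step 5: Intervals on which $|G|>(1+\delta)d$.}
There are two cases.

\emph{Suppose $\tau|G|>8/\delta$ on $T$.} Then $V\le d+1/\tau\le(1-3\delta/8)|G|$. Choose $e\in\mathcal E$ with $e\cdot G\ge(1-\delta/8)|G|$ on $T$, and put $y=e\cdot r$. By \eqref{eq:diff},
\[
\Delta y_i\le-\tfrac{\delta}{4}|G_i|<0\qquad\text{whenever } i\in T \text{ and } y_i\le1 .
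\]
So these indices form at most two runs, one at each end of $T$. They include all indices in $T$ with $w_i=0$. Let $j_0<j_1$ be the first and the last index with $w_i=0$ in one run, and let $l=j_1-j_0$. Summation by parts gives
\[
\frac\delta4\sum_{j_0<i<j_1}(i-j_0)(j_1-i)|G_i|\le2\sum_{j_0<i<j_1}y_i-(l-1)(y_{j_0}+y_{j_1})\le4l .
\]
By Lemma~\ref{lem:an}(ii), $|G|$ is at least half its supremum over $[j_0,j_1]$ on a subinterval of length $cl$. Hence $[j_0,j_1]$ is short, and Step~2 applies.

\emph{Suppose $\tau|G|\le8/\delta$ on $T$.} If \eqref{c3} fails for some $k$, Lemma~\ref{lem:an}(ii) gives $|T|^2\min(1,\sup_T|G|)\le C$, and $T$ is short. So assume \eqref{c3}. Let $j_0$ and $j_1$ be the first and the last index in $T$ with $w_i=0$, and put $\zeta=R^{-2}$. We claim that
\begin{equation}\label{eq:upper}
|r_i|\le\alpha_i:=\frac{1+(1+\zeta)\tau|G_i|}{1+\tau d}\qquad(j_0\le i\le j_1).
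\end{equation}
Note that $\alpha_i\ge1$, so the claim is clear for $\tau=0$. For $\tau>0$, suppose that $|r_i|-\alpha_i$ has a positive maximum at $i$. Then $j_0<i<j_1$ and $d|r_i|+w_i>(1+\zeta)|G_i|$. By \eqref{eq:diff}, $\Delta|r|_i>\zeta|G_i|$. On the other hand, \eqref{c3} gives $|G|''\le2\epsilon^2|G|^2$, and so $\Delta\alpha_i\le64\epsilon^2|G_i|/\delta$. For small $\epsilon$ this contradicts the maximality, and \eqref{eq:upper} follows.

Let $j\in T$ be a valley. Put $\gamma=|G_j|$, $e=G_j/\gamma$ and $\ell=\lceil\gamma^{-1/2}\rceil$. For small $\epsilon$, \eqref{c3} implies
\[
|G(t)-G_j|\le\zeta\gamma\qquad\text{for } t\in T,\ |t-j|\le R\ell .
\]
If $j-j_0<R\ell$, then $[j_0,j]$ is short. If $j_1-j<R\ell$, then $[j,j_1]$ is short. All valleys of these two kinds thus lie in two short intervals. We show that there are no others.

Assume that the window $|i-j|\le R\ell$ lies in $[j_0,j_1]$. Put $\bar\gamma=(1+3\zeta)\gamma$ and $\alpha=(1+\tau\bar\gamma)/(1+\tau d)$, so that $1\le\alpha\le1+16/\delta$. On the window,
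\[
|r|\le\alpha\qquad\text{and}\qquad \alpha V\le\bar\gamma .
\]
The first inequality follows from \eqref{eq:upper}. For $\tau>0$ the second holds because $V=d+\tau^{-1}(1-1/|r|)_+$ increases with $|r|$ and equals $\bar\gamma/\alpha$ at $|r|=\alpha$. For $\tau=0$ it follows from \eqref{eq:diff}, since $\Delta|r|\le0$ on the support and $V=d$ elsewhere.

The sequence $Y=1-e\cdot r/\alpha$ takes values in $[0,2]$, and
\[
\alpha\,\Delta Y=e\cdot G-\alpha V(1-Y)\ge(1-\zeta)\gamma-\bar\gamma(1-Y/2)\ge\gamma(Y/2-4\zeta).
\]
The sequence $\Psi_i=8\zeta+2\zeta\big((i-j)^2/\ell^2+4\alpha\big)$ satisfies the opposite inequality $\alpha\Delta\Psi\le\gamma(\Psi/2-4\zeta)$. It is at least $2$ at the ends of the window, so $Y\le\Psi$ by the maximum principle. As $|r/\alpha-e|^2\le2Y$, we get
\[
|r_i-\alpha e|\le C_\delta/R\qquad\text{for }|i-j|\le\ell ,
\]
where $C_\delta$ denotes constants depending only on $\delta$. Also $|\Delta r|\le3\gamma$ on the window. With $m=\lceil(R\gamma)^{-1/2}\rceil\le\ell$, the discrete Taylor formula gives
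\[
|r_{j\pm1}-r_j|\le\frac{|r_{j\pm m}-r_j|}{m}+\frac{3\gamma(m-1)}2\le C_\delta\sqrt{\gamma/R}.
\]
Since $w_j=0$, we conclude for large $R$ that
\[
\Delta u_j=2d|r_j|^2-2\gamma\,e\cdot r_j+\Gamma(r,r)_j
\le2\gamma\Big(\frac1{1+\delta}-1+\frac{C_\delta}R\Big)<0 .
\]
This is impossible at a valley, and the proof is complete. \qed

\subsection*{Proof of Theorem~\ref{thm:counter}}

\emph{(a)} We use Step~1 above with $\tau=0$ and label the time points $-2,\dots,2$. Let $\epsilon=1-\rho\to0$, and take $f(t)=(2/(3d),\,bt)$ with $\epsilon^{-5/4}\le b\le\epsilon^{-7/4}$. We look for a symmetric solution with $w_{\pm1}=0$, with $r_0=(1,0)$, and with unit vectors $r_{\pm2}=(x,\pm y)$. The equations \eqref{eq:diff} become
\begin{gather*}
\Big(1+\frac{1-\rho}{\rho}+w_2-\frac1{2+d}\Big)r_2=G_2+\frac{G_1+r_0}{2+d},\\
r_1=\frac{G_1+r_0+r_2}{2+d},\qquad w_0=\frac23+2\,r_0\cdot r_1-2-d .
\end{gather*}
They determine $w_2$, $r_2$, $r_1$ and $w_0$ as continuous functions of $b$. Uniformly in $b$, we have $G_1\to(2/3,0)$ and, componentwise, $w_2r_2\sim G_2\sim(2/(3\epsilon),b)$. Hence $r_2\to(0,1)$, $r_1\to(5/6,1/2)$ and $w_0\to1/3$. For small $\epsilon$ we get $w_0,w_2>0$ and $|r_1|<1$, so \eqref{eq:kkt} holds.

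The matrix $\bB\T\bM\bB$ is proportional to $\sum_jw_jf_jr_j\T$. This sum is diagonal, with entries asymptotic to $\frac89\epsilon^{-3}$ and $4b^2$. By continuity the two entries agree for some $b$ in the given range. By Lemma~\ref{lem:eq} the design is then $D$-optimal.

\medskip
\emph{(b)} Fix $0<x_1<\dots<x_m<1$ with $m\ge2$. Take the time points $x_k\pm h$ and $I=h^{-3/2}$, and let $h\to0$. For the $D$-optimal design, $f(t)=\Lambda\bM^{-1/2}(1,t)\T$ with a scalar $\Lambda$.

Define interpolation weights $\psi_j$ by $e^{-|t_i-t|}=\sum_j\sigma_{ij}\psi_j(t)$. By the Markov property they are nonnegative and vanish beyond the neighbors of $t_j$. Every linear function $f$ satisfies $f(t_i)=\frac12\int_{\mathbb R} e^{-|t_i-t|}f(t)\,dt$. Therefore
\[
(\Sig^{-1}f)_j=\tfrac12\int f\psi_j=b_jf(\bar t_j),
\]
where $b_j=\frac12\int\psi_j$ and $\bar t_j$ is the barycenter of $\psi_j$. The $b_j$ have positive limits. The barycenters belonging to $x_k-h$ and $x_k+h$ have limits strictly to the left and to the right of $x_k$, respectively.

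In particular, $\bM\le\bA\T\Sig^{-1}\bA$ is bounded. Comparison with a two point design shows that $\det\bM$ is bounded away from zero. The entries of $\Sig^{-1}$ are $O(1/h)$, so \eqref{eq:res} gives
\[
I_js_j=b_jf(\bar t_j)+O(1/h).
\]
Summing the norms shows that $\Lambda$ is of exact order $h^{-3/2}$. Thus all $I_j$ are positive, and $s_j-f(\bar t_j)/|f(\bar t_j)|\to0$. So the two unit vectors $s_j$, $s_{j+1}$ of a pair stay apart.

The function $r(t)=f(t)-\sum_iI_is_ie^{-|t-t_i|}$ solves $r-r''=f$ between the two points of a pair. Hence $r(x_k)=\frac12(s_j+s_{j+1})+O(h^2\Lambda)$, and $|r(x_k)|<1$ for small $h$. By Lemma~\ref{lem:eq}, the design remains $D$-optimal when $x_1,\dots,x_m$ are added to the possible time points. It then has $m+1$ bursts.

\medskip
\emph{(c)} For signed measures write $k\nu(t)=\int e^{-(t-x)^2}\nu(dx)$ and $\langle\nu,\nu'\rangle=\int k\nu\,d\nu'$. By Lemma~\ref{lem:eq}, the optimal design satisfies \eqref{eq:kkt} with $s_j=r(t_j)$, where $r=\Lambda-k\nu$, $\nu=\sum_jI_js_j\delta_{t_j}$ and $0<\Lambda\le1+I$.

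First, $\Lambda\to\infty$ as $I\to\infty$, uniformly in $J$. Indeed, suppose $\Lambda\le\Lambda_0$. The Gaussian translates span a dense subspace of $C[0,1]$, so there is $\nu_0$ with $|1-k\nu_0|\le1/(2\Lambda_0)$ on $[0,1]$. Then
\[
I=\int r\,d\nu\le\frac I2+\Lambda\langle\nu_0,\nu\rangle-\langle\nu,\nu\rangle\le\frac I2+\frac{\Lambda_0^2}4\langle\nu_0,\nu_0\rangle ,
\]
which bounds $I$.

Suppose that there are never more than $m$ bursts. Fix $I$, and let $J\to\infty$ along a subsequence on which $\Lambda$, the end points of the bursts and, weakly, $\nu$ converge. Then $r$ converges uniformly, and the limit satisfies $|r|\le1$ on $[0,1]$. The limit is not constant. Otherwise the limit of $\nu$ would be zero and $r=\Lambda\ge0$. But then $s_j=1$ on the support for large $J$, and the limit of $\nu$ would have mass $I$.

By analyticity, $|r|=1$ holds at only finitely many points of $[0,1]$. So each burst shrinks to a point, and the limit $\nu$ has at most $m$ atoms. Moreover $|1-k\nu/\Lambda|\le1/\Lambda$ on $[0,1]$. Letting $I\to\infty$ shows that $e^{t^2}$ is a uniform limit on $[0,1]$ of sums $g$ of $m$ exponentials. For every such $g$ the matrix $\big(g(\frac{i+i'}{2m})\big)_{i,i'=0}^m$ is singular. For $g(t)=e^{t^2}$ it is a nonsingular Vandermonde matrix, up to positive row and column factors. This is a contradiction. \qed

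\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Albrecht, F. and Berg, I.\,D. (1991). Geodesics in Euclidean space with analytic obstacles. \emph{Proc. Amer. Math. Soc.} 113, 201--207.
\item Davies, P.\,L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.
\item de la Garza, A. (1954). Spacing of information in polynomial regression. \emph{Ann. Math. Statist.} 25, 123--130.
\item Dette, H. and Melas, V.\,B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. \emph{Ann. Statist.} 44, 113--152.
\item Diggle, P.\,J. (1988). An approach to the analysis of repeated measurements. \emph{Biometrics} 44, 959--971.
\item Entholzner, M., Benda, N., Schmelter, T. and Schwabe, R. (2005). A note on designs for estimating population parameters. \emph{Biometrical Letters} 42, 25--41.
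\item Fran\c{c}oise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.} 146, 185--205.
\item Freise, F., Holling, H. and Schwabe, R. (2022). Optimal design for estimating the mean ability over time in repeated item response testing. arXiv:2203.14318.
\item Karlin, S. and Studden, W.\,J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.
\item P\'azman, A., Hainy, M. and M\"uller, W.\,G. (2022). A convex approach to optimum design of experiments with correlated observations. \emph{Electron. J. Stat.} 16. arXiv:2103.02989.
\item P\'olya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.} 24, 312--324.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
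\item Sagnol, G. and Pauwels, E. (2019). An unexpected connection between Bayes $A$-optimal designs and the group lasso. \emph{Statist. Papers} 60. arXiv:1809.01931.
\item Schmelter, T. (2007). The optimality of single-group designs for certain mixed models. \emph{Metrika} 65, 183--193.
\item Sliwinski, M.\,J. (2008). Measurement-burst designs for social health research. \emph{Social and Personality Psychology Compass} 2, 245--261.
\item Wang, X., Yang, M. and Zheng, W. (2019). Optimal designs for nonlinear models with random block effects. \emph{Statist. Sinica} 29, 283--302.
\item Watson, S.\,I., Girling, A. and Hemming, K. (2023). Optimal study designs for cluster randomised trials: an overview of methods and results. arXiv:2303.07953.
\item Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38, 2499--2524.
\end{list}

\end{document}
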